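\documentclass[onecolumn,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\title{The exact error exponent of knowledge-informed extrapolation for aggregation kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a reduced model of aggregation kinetics can be extrapolated from a training interval $[0,\tau]$ to a horizon $T$ when its first $r$ derivatives alternate in sign. The error bound of Lukashevich, Tyukin and Brilliantov for such predictors assumes a modulus of parameter inferability, contains an unquantified non-uniqueness term, and grows exponentially with $T$. We replace these three ingredients by one explicit term, proportional to $(T/\tau)(1+\Lambda)^3e^{-\Lambda}$. The exponent $\Lambda$ is the Legendre transform of an explicit integral and depends jointly on $r$, the training error and $T/\tau$. The constants are absolute, so the bound is independent of the size and weights of the predicting network. We prove that $\Lambda$ is exact, up to a logarithmic correction, when the signs are imposed at all times. When they are imposed only on $[0,T]$, it is asymptotically exact as $T/\tau\to\infty$.
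\end{abstract}

\maketitle

\section{Introduction}

Colloids, aerosols, polymers and planetary rings all evolve through the merging of clusters. The standard description is the system of Smoluchowski equations, with one equation for each cluster size \cite{Krapivsky,Leyvraz}. Since the typical size grows with time, long simulations require very large systems.

Lukashevich, Tyukin and Brilliantov \cite{LTB} proposed to solve the equations only on a short interval $[0,\tau]$, to describe the solution by a few time-dependent parameters, and to extrapolate these to $[0,T]$ with a neural network. Training penalises violations of the conditions $p'>0$, $p''<0$, $p'''>0$, which express prior knowledge about the parameters. Their main result, \cite[Theorem 2]{LTB}, bounds the error of such a prediction. It does not use the sign conditions. Instead it assumes that the parameters of the predictor can be inferred from its output, and it contains a factor exponential in $T$. Remark 1 of \cite{LTB} suggests that the sign conditions could reduce the bound, but does not quantify the gain.

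The closest result is due to Brown and Grabovsky \cite{BG}. It concerns completely monotone functions, whose derivatives of \emph{all} orders alternate on the \emph{whole} half-line. For fixed $T/\tau$, a relative $L^2$ error $\eta\to0$ on $[0,\tau]$ leads to the worst-case error $\eta^{(2/\pi)\arcsin(\tau/T)+o(1)}$ at $T$. Other extrapolation bounds require control in a complex domain \cite{DT,Trefethen,ABW}, or upper bounds on derivatives \cite{NSV,PB}. Stability estimates for $\tanh$ networks are known on compact sets of regular parameters, with constants depending on the set \cite{GT}. None of these results gives the error under finitely many sign conditions, where even exact data leave the continuation undetermined.

In this work we find the exponent of that error as a joint function of the number of conditions, the training error and the horizon. The argument has three steps.
\begin{itemize}
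\item We change the time variable so that the sign conditions on $[0,T]$ give a decay estimate for a Mellin transform.
\item We combine this decay and the training error in one outer function, as in Wiener's prediction theory \cite{Wiener}. Integration over a semicircle through its saddle point gives the upper bound.
\item We use the same outer function to construct pairs of admissible functions that nearly attain the bound.
\end{itemize}

Section \ref{sec:frame} describes the setting and defines the exponent. Section \ref{sec:results} states the error bounds. Their limitations are discussed in Section \ref{sec:disc}, and Section \ref{sec:concl} gives a summary. All proofs are in the Appendix.

\section{Knowledge-informed extrapolation for aggregation processes}\label{sec:frame}

\subsection{General framework}

Let $\hat c_k(t)$, $k=1,\dots,N$, solve the truncated aggregation equations
\[
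\frac{d\hat c_k}{dt}=\frac12\sum_{i+j=k}K_{ij}\hat c_i\hat c_j-\hat c_k\sum_{j=1}^NK_{kj}\hat c_j ,
\]
possibly with a source of monomers. In \cite{LTB} the densities are approximated by $F(k,y(t))$, where $y=h(x,\theta)\in\Real^m$ is the output of a system $\dot x=f(x,\theta)$. Networks with logistic activation are outputs of this kind.

Four curves enter the error analysis. These are the best parametrizations ${\bf p}_\tau$ and ${\bf p}_T$ on $[0,\tau]$ and $[0,T]$, the trained output $\hat y$, and a reference output $y^*$ approximating ${\bf p}_T$. Writing $\|\cdot\|_I$ for the uniform norm on $I$, we use only the inequalities
\begin{equation}\label{eq:data}
\|\hat y-{\bf p}_\tau\|_{[0,\tau]}\le\epsilon_\tau,\quad
\|{\bf p}_\tau-{\bf p}_T\|_{[0,\tau]}\le\Delta_\tau,\quad
\|{\bf p}_T-y^*\|_{[0,T]}\le\delta_T,\quad
\max_k\|F(k,{\bf p}_T)-\hat c_k\|_{[0,T]}\le\epsilon_{\rm opt}.
\end{equation}
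Put $\eta=\epsilon_\tau+\Delta_\tau+\delta_T>0$. The bound stated in \cite[Theorem 2]{LTB} is
\begin{equation}\label{eq:old}
\begin{split}
\|F(k,\hat y)-\hat c_k\|_{[0,T]}\le{}& L_p\,\beta^{-1}(\eta)\Big[L_h\Big(\frac{\max\{L_x,L_\theta\}}{L_x}(e^{L_xT}-1)+1\Big)+L_{h,\theta}\Big]+L_p\gamma_\tau\\
&+L_p\delta_T+\epsilon_{\rm opt}.
\end{split}
\end{equation}
The $L$'s are Lipschitz constants of $F$, $f$ and $h$. The function $\beta$ is an assumed modulus of parameter inferability. The number $\gamma_\tau$ bounds the distance on $[0,T]$ between outputs that coincide on $[0,\tau]$.

Our aim is to replace the first line of the right-hand side. The example $\dot x=L_xx$ shows that Lipschitz conditions alone cannot remove the exponential factor, so the prior knowledge must be used.

\subsection{Sign conditions on the parametrization}

Throughout, $T\ge2\tau$, $S\in[T,\infty]$ and $r\in\{3,4,\dots,\infty\}$. Let $\K_r(S)$ be the class of scalar $C^r$ functions on $[0,S]$ (on $[0,\infty)$ if $S=\infty$) with
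\begin{equation}\label{eq:signs}
(-1)^{j-1}p^{(j)}\ge0,\qquad 1\le j\le r .
\end{equation}
The training procedure of \cite{LTB} corresponds to $r=3$ and $S=T$. For $0<\eta<M$ the worst-case extrapolation error is
\begin{equation}\label{eq:E}
E=\sup\big\{\|p-q\|_{[0,T]}:\ p,q\in\K_r(S),\ \ p(\tau)-p(0)\le M,\ \ q(\tau)-q(0)\le M,\ \ \|p-q\|_{[0,\tau]}\le\eta\big\}.
\end{equation}

A penalty enforces \eqref{eq:signs} only approximately, so we also need a measure of violation. For finite $r$ and $y\in C^r([0,T],\Real^m)$ define, componentwise,
\begin{equation}\label{eq:viol}
y^-(t)=\sum_{j=1}^{r-1}\big[(-1)^jy^{(j)}(T)\big]_+\frac{T^j-(T-t)^j}{j!}
+\int_0^T\big[(-1)^ry^{(r)}(s)\big]_+\frac{s^{r-1}-(s-t)_+^{r-1}}{(r-1)!}\,ds ,
\end{equation}
where $a_+=\max\{a,0\}$. Put $V(y)=\|y^-(\tau)\|$. This is a weighted penalty on derivatives of the wrong sign, and it vanishes if all components of $y$ lie in $\K_r(T)$.

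\subsection{The extrapolation exponent}

Set
\begin{equation}\label{eq:par}
\ell=\log\frac M\eta,\qquad \rho=\frac\tau T\cdot\frac{2S-T}{2S-\tau},\qquad H(\omega)=\int_0^{|\omega|}\arctan\frac rv\,dv .
\end{equation}
Thus $\rho=\tau/(2T-\tau)$ for $S=T$, and $\rho=\tau/T$ for $S=\infty$. In all cases $\rho\le1/2$. Let $\omega_*>0$ solve $H(\omega_*)=\ell$, and define
\begin{equation}\label{eq:Lambda}
\Phi(\zeta)=\frac2\pi\int_0^{\omega_*}\arctan\frac rv\,\arctan\frac\zeta v\,dv,\qquad
\Lambda=\max_{\zeta>0}\big(\Phi(\zeta)+\zeta\log\rho\big).
\end{equation}
The two limiting cases are
\begin{equation}\label{eq:limits}
\Lambda=\frac{2\ell}{\pi}\arcsin\rho\quad(r=\infty),\qquad\qquad \Lambda\uparrow r\log\frac1{1-\rho}\quad(\ell\to\infty).
\end{equation}
For $S=\infty$, the first is the exponent of \cite{BG}. For long horizons we have, uniformly in $r$ and $\ell$,
\begin{equation}\label{eq:long}
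\Lambda=(1+O(\rho))\,\rho\,\omega_*\exp\Big(-\frac2\pi\int_0^{\omega_*/r}\frac{\arctan v}{v}\,dv\Big).
\end{equation}
The exponent is not the minimum of the two limits in \eqref{eq:limits}. For example, if $\omega_*=r$ and $\rho$ is small, those limits are about $0.72\rho r$ and $\rho r$, whereas $\Lambda\approx0.56\rho r$.

\section{Error estimates of knowledge-informed prediction}\label{sec:results}

The letter $C$ denotes positive absolute constants, which may change from one occurrence to the next.

\subsection{The general bound and its sharpness}

\begin{assume}[Regularity]\label{as:reg}
The map $F(k,\cdot)$ is Lipschitz with constant $L_p$ for all $k$, and $\hat y,y^*\in C^r([0,T],\Real^m)$ for some finite $r\ge3$.
\end{assume}

Neither parameter inferability nor Lipschitz bounds on $f$ and $h$ are assumed.

\begin{thm}[Error bounds, general]\label{thm:main}
Suppose that \eqref{eq:data} and Assumption \ref{as:reg} hold. Let
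\[
M\ge2\big(\|\hat y(\tau)-\hat y(0)\|+\eta+V(\hat y)+V(y^*)\big),
\]
and define $\Lambda$ with $S=T$. Then, for all $k$,
\begin{equation}\label{eq:new}
\|F(k,\hat y)-\hat c_k\|_{[0,T]}\le C\,L_p\,M\,\frac T\tau\,(1+\Lambda)^3e^{-\Lambda}+L_p\delta_T+\epsilon_{\rm opt}.
\end{equation}
If all components of $\hat y$ and $y^*$ lie in $\K_r(S)$, where $r\le\infty$ and $S\in[T,\infty]$, then \eqref{eq:new} holds with $V=0$ and with $\Lambda$ defined by these $r$ and $S$.
\end{thm}

When the model family obeys the sign conditions, $M$ can therefore be computed from $\eta$ and the increment of the predictor over the training interval. Theorem \ref{thm:main} rests on the first part of the next result.

\begin{thm}[Worst-case error]\label{thm:sharp}
Let $3\le r\le\infty$ and $0<\eta<M$.
\begin{itemize}
\item[(i)] For every $S\in[T,\infty]$, \ $E\le C\,M\,(T/\tau)\,(1+\Lambda)^{3}e^{-\Lambda}$.
\item[(ii)] For $S=\infty$, \ $E\ge C^{-1}M\,(T/\tau)\,(1+\Lambda)^{-7/2}e^{-\Lambda}$.
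\item[(iii)] For $S=T$ and $T/\tau\ge C$, \ $E\ge C^{-1}M\,(T/\tau)\,(1+\Lambda)^{-2}e^{-(1+C\sqrt\rho)\Lambda}$.
\end{itemize}
\end{thm}

In particular, for $S=\infty$ we have
\[
\log\frac{\tau E}{MT}=-\Lambda+O\big(\log(2+\Lambda)\big)
\]
uniformly in all parameters. The lower bounds remain valid for the networks used in \cite{LTB}, when their width is unrestricted.

\begin{corollary}[Error bounds for NNs]\label{cor:nn}
Let $r<\infty$ and $S=T$. For networks of any depth, width and weights whose output components lie in $\K_r(T)$, bound \eqref{eq:new} holds with $V=0$. Moreover, the supremum \eqref{eq:E} is unchanged if $p$ and $q$ are required to have the form
\begin{equation}\label{eq:net}
a_0+\sum_{j=1}^{N_1}\frac{a_j}{1+e^{-(w_jt+b_j)}},\qquad N_1\in\mathbb N .
\end{equation}
\end{corollary}

\begin{rem}[Sharpness of Theorem \ref{thm:main}]\normalfont
Let $\eta\le M/4$, and let $p,q$ be admissible in \eqref{eq:E}. Add a common constant to make both positive. Take $F(k,y)=y_+$, $\hat y=p/4$ and $\hat c_k={\bf p}_\tau={\bf p}_T=y^*=q/4$. Then \eqref{eq:data} holds with $\epsilon_\tau=\eta$ and all other errors zero, and the prediction error can be arbitrarily close to $E/4$. Thus (ii) and (iii) limit every bound expressed in the quantities appearing in \eqref{eq:new}. The target here is an abstract function: neither \eqref{eq:old} nor \eqref{eq:new} uses the aggregation equations.
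\end{rem}

\subsection{Prediction for the kernel $K_{ij}=1$}

For the untruncated equations with $K_{ij}=1$, no source and monodisperse initial data, the solution is $c_k=(1-y^*)^2(y^*)^{k-1}$ with $y^*=t/(2+t)$ \cite{Krapivsky}. Here $y^*\in\K_\infty(\infty)$. The map $F(k,y)=(1-y)^2y^{k-1}$, with $y$ clipped to $[0,1]$, has $L_p=2$. We may take $\Delta_\tau=\delta_T=\epsilon_{\rm opt}=0$. Theorem \ref{thm:main} then bounds the error in all densities by quantities computed from the trained predictor and its training error.

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:sharp} measures the value of imposing the sign conditions beyond the horizon. By \eqref{eq:par} and \eqref{eq:long}, passing from $S=T$ to $S=\infty$ asymptotically doubles the exponent as $T/\tau\to\infty$. The lower bound (iii) shows that this factor of two belongs to the problem itself.

The theorem also shows that three conditions cannot certify a small error for all networks. For $r=3$ we have $\Lambda\le3\log2$ by \eqref{eq:limits}. Since $\K_3(\infty)\subset\K_3(T)$, part (ii) gives $E\ge C^{-1}MT/\tau$ however small $\eta$ is. A better guarantee requires more conditions or a restriction on the network.

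Bounds \eqref{eq:old} and \eqref{eq:new} are not ordered in every case. For one fixed small architecture and $\eta\to0$, bound \eqref{eq:old} may be smaller, although evaluating it requires $\beta$ and $\gamma_\tau$. Bound \eqref{eq:new} is explicit and uniform over architectures, but it deteriorates when $V$ is large.

The modelling errors $\Delta_\tau$, $\delta_T$ and $\epsilon_{\rm opt}$ remain as in \cite{LTB}, and we have not estimated them for general kernels. We have also not optimised the constants or the powers of $1+\Lambda$. The exact exponent for $S=T$, finite $r$ and a fixed ratio $T/\tau$ is not determined here.

\section{Conclusion}\label{sec:concl}

We obtained an error bound for knowledge-informed prediction in which the inferability modulus, the non-uniqueness term and the exponential factor are replaced by one explicit expression. Its exponent \eqref{eq:Lambda} describes the combined effect of inexact data and finitely many sign conditions. The exponent is optimal for conditions on the half-line, and optimal to leading order at long horizons for conditions on $[0,T]$.

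\section*{Appendix}
\setcounter{subsection}{0}

We write $L=\log(1/\rho)$, $n=r-2$, and $\widetilde u(\omega)=\int_\Real u(\xi)e^{-i\omega\xi}d\xi$. Logarithms and arctangents are principal branches. In the proof of Theorem \ref{thm:sharp} we rescale so that $\tau=M=1$ and $\eta=e^{-\ell}$.

\subsection{Properties of the exponent}

Let $Z$ be a standard Cauchy random variable, and put
\[
Y=\min\{r|Z|,\omega_*\},\qquad R=\min\{r,\omega_*\}.
\]
Each of the events $Y\ge R$ and $Y\le R$ has probability at least $1/2$. For $0<v<\omega_*$ we have $\Pr(Y>v)=\frac2\pi\arctan(r/v)$. Hence, for $\re\zeta>0$,
\begin{equation}\label{eq:PhiY}
\Phi(\zeta)=\E\Big[Y\arctan\frac\zeta Y+\frac\zeta2\log\Big(1+\frac{Y^2}{\zeta^2}\Big)\Big],\qquad
\Phi'(\zeta)=\frac12\,\E\log\Big(1+\frac{Y^2}{\zeta^2}\Big).
\end{equation}
The bracket equals $\frac12\sum_\pm(\zeta\pm iY)\log(\zeta\pm iY)-\zeta\log\zeta+\pi Y/2$. So $\Phi$ extends continuously to $\re\zeta\ge0$. On the imaginary axis it is locally absolutely continuous, with derivative given by the boundary values of \eqref{eq:PhiY}.

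The real part of $\arctan(\zeta/v)$ lies in $(0,\pi/2)$. Its boundary value at $i\omega$ is $\pi/2$ if $|\omega|>v$ and $0$ if $|\omega|<v$. Therefore
\begin{equation}\label{eq:bdry}
0\le\re\Phi\le\ell,\qquad \re\Phi(i\omega)=\min\{H(\omega),\ell\}.
\end{equation}
On the positive axis $\Phi'$ decreases from $\infty$ to $0$. The maximum in \eqref{eq:Lambda} is thus attained at the unique $\sigma>0$ with $\Phi'(\sigma)=L$. Put
\[
G(v)=\exp\big(\tfrac12\E\log(v^2+Y^2)\big),\qquad v\ge0 .
\]
Then $G(v)=ve^{\Phi'(v)}$ for $v>0$, and $G(\sigma)=\sigma/\rho$.

\begin{lemma}\label{lem:exp}
\begin{itemize}
\item[(a)] We have $0\le(\log G)'\le2/R$, \ $\sigma\le2\rho R\le R$, and $\max\{1/3,\,1-2\rho\}\,\sigma\le\Lambda\le\sigma$.
\item[(b)] Define $J$ by $\Phi(\zeta)-L\zeta=\Lambda+\sigma J(\theta)$, where $\zeta=\sigma e^{i\theta}$ and $|\theta|\le\pi/2$. Then $\re J(\theta)\ge\theta^2/20$, and consequently $\ell\ge H(\sigma)\ge\Lambda+\sigma/9$. Also $J(0)=J'(0)=0$, $J''(0)\in[1/4,1]$, and $|J'''|\le C$ for $|\theta|\le\pi/4$.
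\item[(c)] If $\zeta=s+i\omega$ with $s>0$, then
\[
\re\big(\Phi(\zeta)+\zeta\log\zeta-\zeta\big)\le s\log G(s)-\tfrac\pi8(|\omega|-s-R)_+ .
\]
\item[(d)] The product $P(\omega)=\prod_{j=1}^n|1+i\omega/j|$ satisfies $P\le e^H$. For finite $r$, also $P(\omega)\ge e^{H(\omega)-2}(1+|\omega|)^{-2}$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{lem:exp}.} (a) For finite $r$, the Poisson formula gives
\[
\tfrac12\E\log(v^2+r^2Z^2)=\log(v+r),\qquad \E\frac{v}{v^2+r^2Z^2}=\frac1{v+r}.
\]
Together with $Y\le\omega_*$, this yields $G(v)\le v+R$ and
\[
0\le(\log G)'(v)=\E\frac v{v^2+Y^2}\le\frac1{v+r}+\frac1{2\omega_*}\le\frac2R .
\]
Both bounds also hold for $r=\infty$, when $Y=\omega_*$. From $\sigma/\rho\le\sigma+R$ we obtain $\sigma\le2\rho R$. In particular, $\Pr(Y\ge\sigma)\ge1/2$. By \eqref{eq:PhiY}, $\Lambda=\E[Y\arctan(\sigma/Y)]$, which therefore lies between $\pi\sigma/8$ and $\sigma$. Finally,
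\[
\Lambda=\int_0^\sigma(\Phi'(v)-\Phi'(\sigma))\,dv=\int_0^\sigma\Big(\log\frac\sigma v-\log\frac{G(\sigma)}{G(v)}\Big)dv\ge\sigma-\frac{\sigma^2}R\ge(1-2\rho)\sigma .
\]

(b) By symmetry it suffices to take $0<\theta<\pi/2$. We have $J'=ie^{i\theta}(\Phi'(\zeta)-L)$, so
\[
\re J'=\sin\theta\,(L-\re\Phi'(\zeta))-\cos\theta\,\im\Phi'(\zeta).
\]
The first term is nonnegative because $|1+Y^2/\zeta^2|\le1+Y^2/\sigma^2$. The argument of $1+Y^2/\zeta^2$ is negative, and it is at most $-\theta$ when $Y\ge\sigma$. Thus $\re J'\ge\frac14\theta\cos\theta$, and
\[
\re J(\theta)\ge\frac{\theta^2}4\int_0^1v\cos\frac{\pi v}2\,dv\ge\frac{\theta^2}{20}.
\]
Letting $\theta\to\pi/2$ and using \eqref{eq:bdry} and $\sigma\le\omega_*$ gives $\ell\ge H(\sigma)\ge\Lambda+\sigma/9$.

Next, $\frac{d}{d\theta}\Phi'(\zeta)=-i\,\E[Y^2/(Y^2+\zeta^2)]$. Hence $J''(0)=\E[Y^2/(Y^2+\sigma^2)]\in[1/4,1]$. For $|\theta|\le\pi/4$ we have $|Y^2+\zeta^2|\ge\max\{Y^2,\sigma^2\}$. So $\Phi'(\zeta)-L$ and its first two derivatives in $\theta$ are bounded there by absolute constants, and the same follows for $J'''$.

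(c) The function $\Phi(\zeta)+\zeta\log\zeta-\zeta$ vanishes at $0$ and has derivative $\frac12\E\log(\zeta^2+Y^2)$. Its value at $s$ is $\int_0^s\log G\le s\log G(s)$. For $\omega>0$, the $\omega$-derivative of its real part is $-\frac12\E\arg(\zeta^2+Y^2)\le0$. If $\omega\ge s+R$ and $Y\le R$, the argument is at least $\pi/2$. So the derivative is at most $-\pi/8$ for $\omega\ge s+R$. Negative $\omega$ follow by symmetry.

(d) The function $\varphi(v)=\frac12\log(1+\omega^2/v^2)$ is nonincreasing, $H(\omega)=\int_0^r\varphi$, and $\log P=\sum_{j=1}^{r-2}\varphi(j)$. Hence $H-2\int_0^1\varphi\le\log P\le H$. It remains to note that $\int_0^1\varphi\le1+\log(1+|\omega|)$. $\square$

\medskip
Part (a) gives $\Lambda=(1+O(\rho))\rho\,G(0)$. This is \eqref{eq:long}, since
\[
\log G(0)=\E\log Y=\log\omega_*-\int_0^{\omega_*}\Pr(Y\le v)\,\frac{dv}v .
\]
If $r=\infty$, then $Y=2\ell/\pi$ and $\rho=\sigma/\sqrt{\sigma^2+Y^2}$. If $r$ is finite and $\ell\to\infty$, then $\Phi'(v)\uparrow\log(1+r/v)$. These two facts give \eqref{eq:limits}.

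\subsection{The upper bound}

{\it Proof of Theorem \ref{thm:sharp}(i).} The classes $\K_r(S)$ shrink as $r$ and $S$ grow, and $\Lambda$ converges to its value at $r=\infty$ or $S=\infty$. We may therefore assume that $r$ and $S$ are finite. The proof has three parts: a change of variables, a Fourier estimate, and a contour argument.

{\it Part 1.} Let $p,q$ be admissible in \eqref{eq:E}. Put $\delta=1/(2+\sigma)$, $S'=S-\delta$, and
\[
g_p(t)=\delta\,\frac{p(t+\delta)-p(0)}{t+\delta}=\delta\int_0^1p'(v(t+\delta))\,dv,\qquad 0\le t\le S'.
\]
Define $g_q$ in the same way. Then $g_p(0)\le1$ and $(-1)^jg_p^{(j)}\ge0$ for $0\le j\le n+1$. Moreover, $|g_p-g_q|\le2e^{-\ell}$ on $[0,1-\delta]$.

Taylor's formula at $S'$ writes $g_p$ as a mixture of the functions
\[
(1-t/S')^j\quad(0\le j\le n),\qquad\qquad (1-t/s)_+^n\quad(0<s\le S'),
\]
with nonnegative weights of total mass $g_p(0)$. This is the finite-interval form of Williamson's representation \cite{Williamson}. We use it to extend $g_p$ and $g_q$ to $[0,2S')$. In the variable $x(t)=t/(2S'-t)\in[0,\infty)$, the two types of functions become
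\begin{equation}\label{eq:atoms}
\Big(\frac{1-x}{1+x}\Big)^j,\qquad\qquad (1+x)^{-n}\Big(1-\frac{x}{x(s)}\Big)_+^n .
\end{equation}

Fix $t_0\in[1-\delta,T-\delta]$, and put $x_0=x(1-\delta)$, $X=x(t_0)$ and $\xi_0=\log(X/x_0)$. Then
\[
\frac X{x_0}\le\frac{T-\delta}{1-\delta}\cdot\frac{2S-1-\delta}{2S-T-\delta}\le\frac1{\rho(1-\delta)^2},
\qquad\text{so}\qquad 0\le\xi_0\le L+\frac2{1+\sigma}.
\]
Let $\chi(x)=4xX/(x+X)^2$, and let $u(\xi)$ be the value of $\chi\cdot(g_p-g_q)$ at $x=x_0e^\xi$. Since $\int_0^\infty\chi\,dx/x=4$, the function $u$ is continuous and integrable, and
\begin{equation}\label{eq:past}
u(\xi_0)=(g_p-g_q)(t_0),\qquad \int_{-\infty}^0|u|\le8e^{-\ell}.
\end{equation}

{\it Part 2.} We estimate $I(\omega)=\int_0^\infty\chi(x)A(x)x^{-i\omega}\,dx/x$ for each function $A$ in \eqref{eq:atoms}.

A function of the first type is analytic and bounded by $1$ in the right half-plane. Rotating the ray of integration to the appropriate half of the imaginary axis gives $|I|\le2\pi e^{-\pi|\omega|/2}$.

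For the second type write $\chi A=4(A_1-A_2)$, where $A_l=(1+x/X)^{-l}A$. By Leibniz's rule the derivatives of $A_l$ alternate in sign on $[0,x(s)]$. Also $A_l(0)=1$, and $A_l$ has a zero of order $n$ at $x(s)$. Taylor's formula at $x(s)$ gives $A_l(x)=\int(1-x/v)_+^n\,d\nu_l(v)$, with $\nu_l$ a probability measure on $(0,x(s)]$. For $\re\zeta>0$,
\[
\int_0^\infty(1-x/v)_+^n\,x^{\zeta-1}dx=\frac{v^\zeta}{\zeta\prod_{j=1}^n(1+\zeta/j)} .
\]
Letting $\zeta\to-i\omega$, we find $|I|\le8/(|\omega|P(\omega))$. We also have $|I|\le4$, and $P\le C$ on $[-1,1]$. Averaging over the mixtures gives
\[
|\widetilde u(\omega)|\le Ce^{-\pi|\omega|/2}+\frac{C}{(1+|\omega|)P(\omega)} .
\]
Since $n\ge1$, the ratio $P(\omega)/|1+i\omega|$ is nondecreasing in $|\omega|$. So the integral of the last term over $|\omega|>\sigma$ is at most $C/P(\sigma)$. Lemma \ref{lem:exp}(d) and the inequality $H(\omega)\le\pi|\omega|/2$ now give
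\begin{equation}\label{eq:decay}
|\widetilde u(\omega)|\le C(1+|\omega|)e^{-H(\omega)},\qquad
\int_{|\omega|>\sigma}|\widetilde u|\le C(1+\sigma)^2e^{-H(\sigma)} .
\end{equation}

{\it Part 3.} The function $U(\zeta)=\int_0^\infty u(\xi)e^{-\zeta\xi}d\xi$ is bounded and continuous in $\re\zeta\ge0$, and analytic inside. By \eqref{eq:past}, $|U(i\omega)-\widetilde u(\omega)|\le8e^{-\ell}$. By \eqref{eq:bdry} and \eqref{eq:decay}, the bounded analytic function $Ue^{\Phi}/(1+\zeta)$ has modulus at most $C$ on the imaginary axis. The Phragm\'en--Lindel\"of principle yields
\[
|U(\zeta)|\le C|1+\zeta|\,e^{-\re\Phi(\zeta)},\qquad \re\zeta\ge0 .
\]
In the Fourier inversion formula for $u(\xi_0)$, replace $\widetilde u(\omega)$ by $U(i\omega)$ on $|\omega|\le\sigma$. Then deform this segment to the right semicircle $|\zeta|=\sigma$. On the semicircle $|e^{\zeta\xi_0}|\le e^2|e^{\zeta L}|$. By Lemma \ref{lem:exp}(b),
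\[
2\pi|u(\xi_0)|\le\int_{|\omega|>\sigma}|\widetilde u|+16\sigma e^{-\ell}+C\sigma(1+\sigma)e^{-\Lambda}\le C(1+\sigma)^2e^{-\Lambda}.
\]
Consequently
\[
|(p-q)(t_0+\delta)|\le e^{-\ell}+\frac T\delta\,|u(\xi_0)|\le CT(1+\sigma)^3e^{-\Lambda}.
\]
On $[0,1]$ we have $|p-q|\le e^{-\ell}\le e^{-\Lambda}$. Since $\sigma\le3\Lambda$, the claim follows. $\square$

\subsection{The lower bounds}

We begin with two reductions. First, it suffices to construct $p,q$ that are continuous at $0$ and satisfy \eqref{eq:signs} for $t>0$. Indeed, composing them with $t\mapsto1+(1-\epsilon)(t-1)$ gives an admissible pair, and we let $\epsilon\to0$.

Second, we may assume $\sigma\ge\sigma_0$ for any absolute constant $\sigma_0\ge1$. Multiplying $r$ and $\ell$ by a positive integer does not increase $E$, and it multiplies $\omega_*$, $\sigma$ and $\Lambda$ by that integer. If $\sigma<\sigma_0$, choose the integer so that the new $\sigma$ lies in $[\sigma_0,2\sigma_0]$. The bound for the new parameters gives $E\ge C^{-1}T$, which suffices.

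Let $\psi$ be the continuous piecewise linear function equal to $1$ for $|\omega|\le\omega_*$ and to $0$ for $|\omega|\ge\omega_*+1$.

\begin{lemma}[Construction of admissible pairs]\label{lem:pairs}
Let $b\in C^1(\Real,\mathbb C)$ satisfy $b(-\omega)=\overline{b(\omega)}$ and $|b|,|b'|\le1$. Put
\[
u_0(\xi)=\frac1{2\pi}\int_\Real\frac{b(\omega)\,e^{i\omega\xi-\Phi(i\omega)}}{(1+i\omega)^4}\,d\omega ,
\]
and define $u$ by the same integral with the additional factor $\psi(\omega)$. Then $|u-u_0|\le e^{-\ell}$. Moreover, $t\,u(\log t)=p(t)-q(t)$, where $p,q$ satisfy \eqref{eq:signs} on $(0,\infty)$, $p(0)=q(0)=0$, and $0\le p',q'\le C$.
\end{lemma}

{\it Proof of Lemma \ref{lem:pairs}.} Both functions are real, and the first claim follows from \eqref{eq:bdry}.

For finite $n$ let $\phi(\xi)=(1-e^{\xi-h_n})_+^n$, where $h_n=\sum_{j=1}^n1/j$. For $n=\infty$ let $\phi(\xi)=\exp(-e^{\xi-\gamma})$, where $\gamma$ is Euler's constant. The beta and gamma integrals give
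\[
\widetilde{\phi'}=-1/\Pi,\qquad \Pi(\omega)=\prod_{j=1}^n(1-i\omega/j)\,e^{i\omega/j}.
\]
Here $|\Pi|=P$ and $|\Pi'/\Pi|\le\sum_j|\omega|/j^2\le2|\omega|$. Put $g=u+u'$, so that $(t\,u(\log t))'=g(\log t)$. Define a real continuous function $w$ by
\[
\widetilde w=-i\omega\,\Pi\,\widetilde g=-\frac{i\omega}{(1+i\omega)^3}\,b\,\psi\,\Pi\,e^{-\Phi(i\omega)} .
\]

We claim that $\|w\|_{L^1}\le C$. On the support of $\psi$ we have $|\Pi e^{-\Phi}|\le e^{\pi/2}$, by Lemma \ref{lem:exp}(d) and \eqref{eq:bdry}. With $\kappa=\Phi'(1)$, this gives
\begin{equation}\label{eq:w}
|\widetilde w|+\Big|\frac d{d\omega}\big(e^{i\kappa\omega}\widetilde w\big)\Big|\le C\,\frac{1+|\omega|+|\Phi'(i\omega)-\kappa|}{(1+|\omega|)^2}.
\end{equation}
By \eqref{eq:PhiY}, $|\im\Phi'(i\omega)|\le\pi/2$. Writing $\omega=\tan\alpha$ and $Y=\tan\alpha'$, we also have
\[
\re\Phi'(i\omega)-\kappa=\frac12\,\E\log\frac{|\sin(\alpha-\alpha')\sin(\alpha+\alpha')|}{\sin^2\alpha}.
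\]
The function $\log|\sin|$ is square integrable over a period. By Minkowski's inequality, $\Phi'(i\omega)-\kappa$ has norm at most $C$ in $L^2(d\omega/(1+\omega^2))$. Thus the right-hand side of \eqref{eq:w} has $L^2(\Real)$ norm at most $C$. Plancherel's theorem gives $\int(1+(\xi-\kappa)^2)w^2\,d\xi\le C$, and the claim follows from the Cauchy--Schwarz inequality.

The functions $g$ and $\phi*w$ have the same derivative and both tend to $0$ at $+\infty$, so they are equal. Let $w_\pm=(\pm w)_+$, and set $p'(t)=(\phi*w_+)(\log t)$ and $q'(t)=(\phi*w_-)(\log t)$. These are mixtures of the functions $(1-t/s)_+^n$, or of $e^{-t/s}$ if $n=\infty$, with continuous nonnegative densities of mass at most $C$. They are therefore of class $C^{n+1}$ on $(0,\infty)$, with alternating derivatives and values in $[0,C]$. Integration from $0$ gives $p$ and $q$. $\square$

\medskip
{\it Proof of Theorem \ref{thm:sharp}(ii).} Here $T=e^L$. Apply Lemma \ref{lem:pairs} with $b=1$. For $\xi\le0$, closing the contour in the right half-plane gives $u_0(\xi)=0$. Hence $|p-q|\le e^{-\ell}$ on $[0,1]$. After division by an absolute constant the pair is admissible, so $E\ge C^{-1}T|u(L)|$.

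Since $\sigma\le\omega_*$, we have $\psi=1$ on $[-\sigma,\sigma]$. Deform this part of the integral for $u(L)$ to the semicircle. By Lemma \ref{lem:exp}(b) and \eqref{eq:bdry},
\[
2\pi e^{\Lambda}u(L)=\int_{-\pi/2}^{\pi/2}\frac{\sigma e^{i\theta}}{(1+\sigma e^{i\theta})^4}\,e^{-\sigma J(\theta)}\,d\theta+O(e^{-\sigma/9}).
\]
Substitute $\theta=v/\sqrt\sigma$. The integrand multiplied by $\sigma^3$ has modulus at most $e^{-v^2/20}$. On bounded sets of $v$ it differs from $e^{-J''(0)v^2/2}$ by $O(\sigma^{-1/2})$, uniformly in all parameters. So the integral equals $\sigma^{-7/2}\big(\sqrt{2\pi/J''(0)}+o(1)\big)$, uniformly as $\sigma\to\infty$. For a sufficiently large $\sigma_0$ and $\sigma\ge\sigma_0$, we obtain $u(L)\ge C^{-1}\sigma^{-7/2}e^{-\Lambda}$. Since $\sigma\le3\Lambda$, this proves (ii). $\square$

\medskip
{\it Proof of Theorem \ref{thm:sharp}(iii).} Now $\rho=1/(2T-1)$ is small and $\sigma\ge1$, so $R\ge1/(2\rho)$ is large. Put
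\[
\varepsilon=\sqrt{\frac{4\sigma+9\log R}{R}},\qquad s=\varepsilon R,\qquad a=\frac{e^{3\varepsilon}\sigma}{\rho},\qquad f_0(t)=T^{-3}t^4e^{-a/t}.
\]
For sufficiently small $\rho$, Lemma \ref{lem:exp}(a) gives
\begin{equation}\label{eq:choice}
4\le s\le R,\qquad a/T\le2e^{3\varepsilon}\sigma\le4\sigma,\qquad G(s)\le e^{2\varepsilon}G(\sigma)=ae^{-\varepsilon}.
\end{equation}
In Part 1 we split $f_0$ into two functions obeying the sign conditions. In Part 2 we cancel $f_0$ on $[0,1]$ by a much smaller correction. Part 3 combines the two.

{\it Part 1.} In the complex disc $|t-T|<T$ we have $\re(1/t)>1/(2T)$ and $|t|<2T$. Since
\[
f_0'=T^{-3}(4t^3+at^2)e^{-a/t},\qquad f_0''=T^{-3}(12t^2+6at+a^2)e^{-a/t},
\]
it follows that $|f_0'|+T|f_0''|\le C\sigma^2e^{-a/(2T)}$ in this disc. Expand $f_0'=\sum_{j\ge0}d_j(1-t/T)^j$. Parseval's identity for $f_0''$ and the Cauchy--Schwarz inequality give
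\[
\sum_j|d_j|\le|d_0|+C\Big(\sum_jj^2d_j^2\Big)^{1/2}\le C\sigma^2e^{-a/(2T)} .
\]
Separate the positive and negative coefficients and integrate. This writes $f_0$ as a difference of two functions that satisfy \eqref{eq:signs} on $(0,T]$ and have slopes at most $C\sigma^2e^{-a/(2T)}$.

{\it Part 2.} Mellin inversion of the gamma integral gives
\[
\frac{f_0(t)}t=\frac1{2\pi i}\int_{\re\zeta=s}Q(\zeta)\,t^\zeta\,d\zeta,\qquad Q(\zeta)=(a/T)^3\,\Gamma(\zeta-3)\,a^{-\zeta}.
\]
On this line $|\Gamma(\zeta-3)|\le|\Gamma(\zeta)|\le C|e^{\zeta\log\zeta-\zeta}|$, by Stirling's formula. Lemma \ref{lem:exp}(c) and \eqref{eq:choice} imply
\[
|Q(\zeta)e^{\Phi(\zeta)}|\le CR^3\exp\big(-\varepsilon^2R-\tfrac\pi8(|\im\zeta|-2R)_+\big).
\]
Therefore the function
\[
b(\omega)=\frac1{2\pi i}\int_{\re\zeta=s}Q(\zeta)\,e^{\Phi(\zeta)}\,\frac{(1+\zeta)^4}{\zeta-i\omega}\,d\zeta
\]
satisfies $b(-\omega)=\overline{b(\omega)}$ and $|b|,|b'|\le\varepsilon_0$, where $\varepsilon_0=CR^8e^{-\varepsilon^2R}=CR^{-1}e^{-4\sigma}$.

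Apply Lemma \ref{lem:pairs} to $b/\varepsilon_0$ and multiply the resulting functions by $\varepsilon_0$. For $\xi\le0$ and $\re\zeta>0$, Cauchy's formula gives
\[
\frac1{2\pi}\int_\Real\frac{e^{i\omega\xi-\Phi(i\omega)}}{(1+i\omega)^4(\zeta-i\omega)}\,d\omega=\frac{e^{\zeta\xi-\Phi(\zeta)}}{(1+\zeta)^4}.
\]
By Fubini's theorem, $t\,u_0(\log t)=f_0(t)$ on $(0,1]$. So $f_1(t)=t\,u(\log t)$ satisfies $|f_0-f_1|\le\varepsilon_0e^{-\ell}$ on $[0,1]$. It is also a difference of two functions that obey \eqref{eq:signs}, vanish at $0$ and have slopes at most $C\varepsilon_0$.

{\it Part 3.} Since $R$ is large and $a/T\le4\sigma$, we have $C\varepsilon_0\le\frac12e^{-a/T}$. Hence $(f_0-f_1)(T)\ge\frac12Te^{-a/T}$. Dividing $f_0-f_1$ by $C\sigma^2e^{-a/(2T)}$ gives the difference of an admissible pair. By \eqref{eq:choice},
\[
E\ge C^{-1}T\sigma^{-2}e^{-a/(2T)}\ge C^{-1}T\sigma^{-2}e^{-\sigma-C\varepsilon\sigma}.
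\]
With $\vartheta=\sigma/R\le2\rho$, the arithmetic--geometric mean inequality gives
\[
\varepsilon\sigma=\sqrt{\vartheta\sigma(4\sigma+9\log R)}\le\frac{\sqrt\vartheta}2\Big(5\sigma+9\log\sigma+9\log\frac1\vartheta\Big)\le C\sqrt\rho\,\sigma+C .
\]
Finally, $\sigma\le\Lambda/(1-2\rho)$ by Lemma \ref{lem:exp}(a). This proves (iii). $\square$

\subsection{Accuracy bounds for predictors and neural networks}

{\it Proof of Theorem \ref{thm:main}.} For $y\in\{\hat y,y^*\}$ put $y^+=y+y^-$. By Taylor's formula at $T$, the function $y^+-y(0)$ is given by \eqref{eq:viol} with the signs inside the square brackets reversed. So all components of $y^+$ and $y^-$ lie in $\K_r(T)$. For the last assertion of the theorem we take $y^+=y$ and $y^-=0$ instead, and work in $\K_r(S)$.

Let $e\in\Real^m$ be a unit vector. Sorting terms by sign, write $(e,\hat y-y^*)=p-q$, where $p,q$ satisfy \eqref{eq:signs} and
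\[
p+q=\sum_i|e_i|\big(\hat y_i^++\hat y_i^-+y_i^{*+}+y_i^{*-}\big).
\]
By \eqref{eq:data}, $\|\hat y-y^*\|_{[0,\tau]}\le\eta$. The increment of $p+q$ over $[0,\tau]$ is therefore at most
\[
\|\hat y(\tau)-\hat y(0)\|+\|y^*(\tau)-y^*(0)\|+2V(\hat y)+2V(y^*)\le M .
\]
Both increments are nonnegative and $\eta<M$, so $p,q$ are admissible in \eqref{eq:E}. As $e$ is arbitrary, $\|\hat y-y^*\|_{[0,T]}\le E$. It follows that
\[
\|F(k,\hat y)-\hat c_k\|_{[0,T]}\le L_p(E+\delta_T)+\epsilon_{\rm opt},
\]
and Theorem \ref{thm:sharp}(i) gives \eqref{eq:new}. $\square$

\medskip
{\it Proof of Corollary \ref{cor:nn}.} The first statement is a special case of Theorem \ref{thm:main}. For the second, let $p,q$ be admissible and $0<\epsilon<1$. Replace $p$ by $(1-\epsilon)p+\epsilon M(1-e^{-t/\tau})$, and replace $q$ likewise. All inequalities in \eqref{eq:signs} and \eqref{eq:E} become strict, so they survive small perturbations in $C^r[0,T]$. Networks \eqref{eq:net} are dense in $C^r[0,T]$, because their activation is smooth and is not a polynomial \cite[Theorem 4.1]{Pinkus}. Approximate both functions by such networks and let $\epsilon\to0$. $\square$

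\end{document}
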